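# $\Theta(n^{1/T})$ Width for Universality in Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal transformers are known to approximate continuous sequence maps uniformly, but known constructions need either a width at least linear in the context length $n$ or a depth that is not constant. We determine how much width each depth requires. For fixed token dimension, the least attention width at which $T$ causal softmax layers are *universal* is $\Theta(n^{1/T})$, for every fixed $T$. The lower bound holds in exact real arithmetic with arbitrary continuous feed-forward maps. Below it, a clipped polynomial cannot be approximated better than by a constant. The upper bound holds at all positions at once, with attention dimensions independent of the accuracy. It follows that the optimal depth at model dimension $N$ is $\Theta(\log n/\log N)$ for $\log^3 n\le N\le n$. The mask causes this cost: some targets need $\Omega(\log n)$ causal layers of constant dimension, but only two unmasked ones.

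## 1 Introduction

A basic question about the transformer is how large it must be to approximate every continuous map on sequences. For error in $L^p$, Yun et al. (2020) show that a fixed width suffices, and Kajitsuka and Sato (2024) show that one attention layer suffices. These constructions quantize the input and discard a set of small measure, which uniform approximation does not allow. In the uniform norm, Alberti et al. (2023) use one attention layer whose dimension grows with the number $n$ of tokens. Furuya et al. (2024) keep the dimension fixed and also treat causal masks, but obtain no bound on the depth.

Necessary conditions are known for a single pooling step. Wagstaff et al. (2022) prove that Deep Sets needs latent dimension $n$, and ask what happens for architectures with interactions, such as attention. Syed et al. (2026) give lower bounds for Deep Sets on vector inputs and for Janossy pooling. These results do not cover stacked layers, in which each token's query depends on what it has already read.

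Lower bounds for transformers mostly count bits. Sanford et al. (2023) use communication complexity to bound one layer of finite precision. Chen et al. (2024) give the first unconditional bound for $T$ causal layers: on a discrete task, width times precision must be at least $n^{2^{-O(T)}}$. This is informative up to depth about $\log\log n$. Bit counting does not apply to real-valued messages, and the infinite-precision bound of Kozachinskiy (2024) concerns one layer. For uniform approximation by a constant number $T\ge2$ of causal layers, we know of no earlier lower bound on the width that grows with $n$, and of no sublinear upper bound.

In this paper, we close this gap by showing that the optimal width is $\Theta(n^{1/T})$. For the lower bound, we hide the target in a product of $T+1$ signs. A Borsuk–Ulam theorem then gives inputs on which the partial product advances by only one factor per layer. For the upper bound, a token quantizes the past on a grid whose position encodes a later part of the sequence. If quantization fails, some earlier coordinate lies near a grid wall. That coordinate reveals the later part to earlier tokens, which prepare the answer in advance.

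## 2 Preliminary

Let $n\ge2$ and $\Omega=[-1,1]^d$, and let $x=(x_1,\dots,x_n)\in\Omega^n$ be the input. A **causal transformer** of depth $T$ computes states in $\mathbb R^s$ by
$$h_t^0=\psi_0(x_t,t),\qquad h_t^\ell=\psi_\ell(h_t^{\ell-1},o_t^\ell)\quad(1\le\ell\le T).$$
The maps $\psi_\ell$ are continuous, and $o_t^\ell$ concatenates the outputs of several heads, each of the form
$$\frac{\sum_{j\le t}\exp\langle Qh_t^{\ell-1},Kh_j^{\ell-1}\rangle\,Vh_j^{\ell-1}}{\sum_{j\le t}\exp\langle Qh_t^{\ell-1},Kh_j^{\ell-1}\rangle}.\tag{1}$$
The output at position $t$ is the first coordinate of $h_t^T$.

The **width** $m$ is the largest dimension of $o^\ell_t$. The **model dimension** $N$ is the maximum of $s$, $m$ and the total query dimension of a layer. In the usual architecture these three numbers coincide.

A *target* is a continuous real function $f$ on the disjoint union of $\Omega^1,\dots,\Omega^n$. A class of networks is **universal** if, for every target $f$ and every $\epsilon>0$, some member outputs $f(x_1,\dots,x_t)$ up to error $\epsilon$ for all $x$ and $t$.

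We use two elementary facts.

**(F1)** Let $U$ and $U'$ be continuous maps from a compact space to Euclidean spaces, and suppose the value of $U$ determines that of $U'$. Then $U'=\psi\circ U$ for a continuous $\psi$. Indeed, $U$ is a quotient map onto its image, and the Tietze theorem extends $\psi$.

**(F2)** In a composition of continuous maps on a compact domain, each map can be replaced by a sufficiently accurate continuous approximation, with arbitrarily small effect on the output. Accuracy is needed only on the inputs that the map receives in the original composition. To see this, replace the maps from last to first and use uniform continuity near compact sets.

By (F2), requiring each $\psi_\ell$ to be a ReLU network with one hidden layer does not affect universality. We place no bound on the size of these networks.

Our topological tool is a standard Borsuk–Ulam theorem for products of spheres.

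**Lemma 1.** (Common zeros; see Fadell and Husseini, 1988; Ramos, 1996) *Let $\gamma\in\{\pm1\}^T$ act on $u\in S^{D_1}\times\dots\times S^{D_T}$ by $\gamma u=(\gamma_iu_i)_i$. Let $g_1,\dots,g_E$ be continuous real functions satisfying*
$$g_e(\gamma u)=\Big(\prod_{i\in A_e}\gamma_i\Big)g_e(u)$$
*for nonempty sets $A_e\subseteq\{1,\dots,T\}$. Suppose that for each $j$, the number $E_j$ of indices $e$ with $\min A_e=j$ is at most $D_j$. Then the functions have a common zero.*

*Proof.* The functions form a section of a sum of line bundles over $\prod_i\mathbb{RP}^{D_i}$. Its top Stiefel–Whitney class is $\prod_e\sum_{i\in A_e}\alpha_i$, in the ring $\mathbb F_2[\alpha_1,\dots,\alpha_T]/(\alpha_i^{D_i+1})_i$. The lexicographically leading monomial of this product is $\prod_j\alpha_j^{E_j}$. It has coefficient one and survives in the quotient. The class is therefore nonzero, so every section vanishes somewhere. ∎

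## 3 $\Theta(n^{1/T})$ Width for Universality

We first prove both bounds in a larger family. A **causal pairwise network** with message dimension $p$ and memory $s$ starts from $h_t^0=0$ and computes
$$a_t^\ell=\sum_{j\le t}\phi^\ell_{t,j}(x_t,h_t^{\ell-1},x_j,h_j^{\ell-1})\in\mathbb R^p,\qquad h_t^\ell=\psi_t^\ell(x_t,h_t^{\ell-1},a_t^\ell)\in\mathbb R^s.\tag{2}$$
All maps are continuous, and the output at $t$ is a continuous function of $(x_t,h_t^T)$.

**Lemma 2.** (Reduction) *A causal transformer of width $m$ and state dimension $s$ is a pairwise network of the same depth with $p=2m$ and memory $s$. Every pairwise network of depth $T$ is equivalent to one with the same depth, the same $p$, and memory $Tp$.*

*Proof.* Let $a_t^\ell$ list the numerators and denominators in (1). There are at most $m$ heads, so $2m$ coordinates suffice. Absorb $\psi_0$ into the first layer and apply (F1). For the second claim, store all received messages. Together with $x_t$, they determine the original state. ∎

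### 3.1 Obstruction from the Causal Mask

As in Chen et al. (2024), we divide the input into blocks of decreasing length. The hard target uses polynomial multiplication, the classical example of a nonsingular multilinear map. We examine it on a cube of inputs, as in the multiparty communication bounds of Babai et al. (1992).

**Theorem 1.** (Non-universality) *Let $W\ge1$, $R=8\lceil W/d\rceil$ and $n\ge3R^T$. There is a continuous $f:\Omega^n\to[-1,1]$ such that every causal pairwise network of depth at most $T$ with $s+p\le W$ has uniform error at least $1$ at position $n$.*

*Proof.* Adding identity layers, we may assume that the depth is $T$. Split the positions into consecutive blocks $I_0,\dots,I_{T+1}$ with $|I_i|=R^{T+1-i}$ for $i\ge1$. Thus $I_{T+1}=\{n\}$. The blocks with $i\geq 1$ have total length at most $\frac87R^T$, so $I_0$ is longer than all of them together.

*The target.* Read the entries of block $I_i$ as the coefficients of a real polynomial $X_i$ of degree at most $D_i=d|I_i|-1$. The product $X_1\cdots X_T$ has degree at most $D_0$. Norms and inner products refer to coefficient vectors.

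Let $u$ range over $S^{D_1}\times\dots\times S^{D_T}$. A product of nonzero polynomials is nonzero, so $\kappa=\min_u\|u_1\cdots u_T\|$ is positive. Let $f$ be the function
$$\kappa^{-1}\langle X_0,\;X_1\cdots X_T\rangle$$
clipped to $[-1,1]$. For $\xi=(\xi_0,\dots,\xi_T)\in\{\pm1\}^{T+1}$, define an input block by block:
$$x(u,\xi)=\Big(\xi_0\frac{u_1\cdots u_T}{\|u_1\cdots u_T\|},\ \xi_1u_1,\ \dots,\ \xi_Tu_T,\ 0\Big).$$
Then $f(x(u,\xi))=\xi_0\xi_1\cdots\xi_T$. It suffices to find $u$ for which the output at $n$ does not depend on $\xi$.

*Symmetry.* For a continuous function $y$ of the input and a set $A\subseteq\{0,\dots,T\}$, put
$$\widehat y_A(u)=2^{-T-1}\sum_\xi\Big(\prod_{i\in A}\xi_i\Big)\,y(x(u,\xi)).$$
Replacing $u$ by $\gamma u$ has the same effect on the input as multiplying $\xi$ entrywise by $(\gamma_1\cdots\gamma_T,\gamma_1,\dots,\gamma_T)$. Hence
$$\widehat y_A(\gamma u)=\Big(\prod_{i\in A^*}\gamma_i\Big)\widehat y_A(u),\qquad A^*=\begin{cases}A&\text{if }0\notin A,\\ \{0,\dots,T\}\setminus A&\text{if }0\in A.\end{cases}\tag{3}$$

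*The equations.* For each $1\le\ell<i\le T+1$ and each $t\in I_i$, take $y=(h_t^{\ell-1},a_t^\ell)$. We impose $\widehat y_A(u)=0$ for every $A\subseteq\{0,\dots,\min(i,T)\}$ such that
$$\emptyset\ne A\cap\{0,\dots,\ell\}\ne\{0,\dots,\ell\}.\tag{4}$$
For such a set, $A^*$ is nonempty and $j=\min A^*$ lies in $\{1,\dots,\ell\}$.

Fix $j$ and $i>j$. There are $i-j$ possible values of $\ell$. The set $A\cap\{0,\dots,j\}$ is either $\{j\}$ or $\{0,\dots,j-1\}$, so there are at most $2^{i-j+1}$ possible sets $A$. The number of scalar equations with $\min A^*=j$ therefore satisfies
$$E_j\le W|I_j|\sum_{k\ge1}k\,2^{k+1}R^{-k}=\frac{4W|I_j|}{R(1-2/R)^2}\le\frac89\,d|I_j|.$$
Since $E_j$ is an integer, $E_j\le D_j$. By (3) and Lemma 1, some $u$ solves all the equations. Fix this $u$, and regard all states and messages as functions of $\xi$.

*Propagation.* We claim that for $0\le\ell\le T$,
$$h_t^\ell\text{ is independent of }\xi_0,\dots,\xi_\ell\text{ whenever }t\in I_i\text{ and }i>\ell.\tag{5}$$
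This is clear for $\ell=0$. Assume it for $\ell-1$, and let $t\in I_i$ with $i>\ell$.

By causality, the coefficients $\widehat y_A$ of $y=(h_t^{\ell-1},a_t^\ell)$ vanish when $A$ contains an index greater than $i$. In view of (4), a component of $y$ is therefore independent of $\xi_0,\dots,\xi_\ell$ as soon as its coefficients with $A\supseteq\{0,\dots,\ell\}$ vanish.

For $h_t^{\ell-1}$ they vanish because, by induction, this state is independent of $\xi_0$. So $(x_t,h_t^{\ell-1})$ is independent of $\xi_0,\dots,\xi_\ell$. Now consider a summand of $a_t^\ell$ in (2).

- If its sender lies before $I_\ell$, the summand is independent of $\xi_\ell$, by causality.
- If its sender lies in $I_\ell$ or later, the summand is independent of $\xi_0$, by induction.

No summand depends on both $\xi_0$ and $\xi_\ell$, so the coefficients of $a_t^\ell$ with $A\supseteq\{0,\dots,\ell\}$ vanish too. All arguments of $\psi_t^\ell$ are thus independent of $\xi_0,\dots,\xi_\ell$, which proves (5).

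Taking $\ell=T$ and $t=n$, we see that the output is the same for all $\xi$, while $f$ takes both values $\pm1$. ∎

### 3.2 Achieving Universality with Continuous Messages

The construction works with discrete labels, which cannot vary continuously with the input. We multiply each label by a weight that vanishes wherever the label jumps, as Pang et al. (2022) do with a sorting index.

A **weighted label** in a finite set $Z$ is a pair $(w,z)\in[0,1]\times Z$, with all pairs of weight zero identified. It is stored as the two numbers $(w,w\cdot\mathrm{code}(z))$, for an injective real code. It is continuous in $x$ if $w$ is continuous and $z$ is locally constant on $\{w>0\}$. By (F1), a token can compute any continuous function of $x$ that its data determine.

In a **lookup**, each token $j$ supplies a table $c^j\in[0,\infty)^Z$ and each token $t$ supplies a weighted label $(w,z)$. Both are continuous functions of the token's own data. Token $t$ also has a fixed interval $J_t\subseteq[1,t]$, and it receives
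$$w\sum_{j\in J_t}c^j_z.\tag{6}$$
One lookup uses one coordinate of the message in (2).

The labels come from shifted grids, as in Kolmogorov (1957) and Ostrand (1965). A **grid system** $(\delta,L)$ has *shifts* $g=0,\dots,L-1$. The *walls* of shift $g$ are the points of $\delta(g/L+\mathbb Z)$. The *tile* of $X\in\mathbb R^D$ in shift $g$ is the cube of side $\delta$ containing $X$ with indices
$$\nu_a=\lfloor X_a/\delta-g/L\rfloor,\qquad a=1,\dots,D.$$
A number is *near* $g$ if it is less than $\delta/(4L)$ from a wall of $g$. Numbers near different shifts are at least $\delta/(2L)$ apart. We call $X$ *clear* of $g$ if none of its coordinates is near $g$.

**Lemma 3.** (Reading a tile) *Let token $t$ hold a weighted shift $(w,g)$, and let $X$ list the input coordinates in $J_t$. With two parallel lookups, the token obtains a continuous weighted label $(w',(g,\nu))$ such that:*

1. *$w'\le w$, with equality if $X$ is clear of $g$;*
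2. *if $w'>0$, then $\nu$ is the tile of $X$ in shift $g$.*

*Proof.* For a coordinate $x_{j,c}$, let $\theta_{j,c,g}$ be $8L/\delta$ times its distance to the walls of $g$, and let $\nu_{j,c,g}$ be its tile index. Assign distinct powers of two $\lambda(j,c,\nu)$ to the finitely many possible triples. Token $j$ supplies the tables
$$P^j_g=\sum_{c=1}^d(2-\theta_{j,c,g})_+,\qquad S^j_g=\sum_{c=1}^d\lambda(j,c,\nu_{j,c,g})\min(1,\theta_{j,c,g}).\tag{7}$$
Both are continuous, since $\theta$ vanishes where $\nu$ jumps.

Token $t$ receives $wP$ and $wS$, where $P$ and $S$ are the sums over $J_t$ at index $g$. It sets $w'=(w-wP)_+$. If $X$ is clear of $g$, then $P=0$ and $w'=w$. If $w'>0$, then every $\theta$ in the sums exceeds $1$. In that case $S$ is a sum of distinct powers of two that determines the tile, and the tile is locally constant. ∎

We will also have to divide work among readers that do not know which other readers succeeded. Give the tile $\nu$ of shift $g$ the **color**
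$$g+\nu_1+\dots+\nu_D\pmod{L-D}.$$
The next lemma uses the lattice path argument behind the cycle lemma of Dvoretzky and Motzkin (1947).

**Lemma 4.** (Every color occurs) *Let $L>D$. For every $X\in\mathbb R^D$ and every color, there is a shift $g$ such that $X$ is clear of $g$ and its tile has that color.*

*Proof.* For all integers $g$, put
$$\rho(g)=g+\sum_{a=1}^D\Big\lfloor \frac{X_a}{\delta}-\frac{g+1/2}{L}\Big\rfloor.$$
Then $\rho(g)-\rho(g-1)\le1$ and $\rho(g+L)=\rho(g)+L-D$. So for any integer $c$ there is a least $g$ with $\rho(g)\ge c$, and it satisfies $\rho(g-1)=c-1$ and $\rho(g)=c$.

None of the floors changes in this step. Hence every $X_a$ is at least $\delta/(2L)$ from the walls of $g$, and the floors equal the tile indices $\nu_a$. It follows that $g+\sum_a\nu_a=c$. Reducing $g$ modulo $L$ preserves the walls and changes this sum by a multiple of $L-D$. ∎

**Theorem 2.** (Pairwise universality) *Let $r=\lceil n^{1/T}\rceil$. Causal pairwise networks of depth $T$, message dimension $24Tdr$ and memory $O(T^2dr)$ are universal.*

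*Proof.* Adding a constant, assume $f\ge0$. Choose $\delta$ so that $f$ changes by at most $\epsilon$ between sequences of equal length at sup-distance at most $2\delta$. Let $G\subset\Omega$ be a finite $\delta$-net in the sup norm, and let $Z$ be the set of strings over $G$ of length at most $n$, including the empty string.

The *query system* is the grid system $(\delta,|Z|)$, with one shift for each string $z\in Z$. Fix $\delta'<\delta/(2|Z|)$. To *round* a tile of side at most $\delta$ means to replace it by a fixed string over $G$ within $2\delta$ of all its points.

*Blocks.* A block is a pair $(k,e)$, where $1\le k\le T$ is its *scale* and $e$ is a positive multiple of $r^{k-1}$ with $e+r^{k-1}-1\le n$. It covers the positions in $(e',e]$, where
$$e'=r^k\max\big(\lfloor e/r^k\rfloor-1,\,0\big).$$
It contains $D<2dr^k$ input coordinates. Its *holders* are the tokens $e,\dots,e+r^{k-1}-1$, each of which sees the whole block.

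If $e'>0$, then $2r^k\le e\le r^T$, so $k<T$. Also $e'+r^k-1<e$. Thus $(k+1,e')$ is a block whose holders all precede $e$, and we call it the *parent*. Following parents from a block $B$ gives its *chain* $B_1,\dots,B_\ell=B$, listed from left to right. These blocks partition $[1,e]$, the length $\ell$ is at most $T$, and the chain of $B_j$ has length $j$.

A block of scale $k$ has one *slot* for each shift of the system $(\delta',4dr^k)$. Each holder runs $4dr$ of these slots. A token holds at most one block per scale, so it runs at most $4Tdr$ slots. There are $4dr^k-D\ge D$ colors, and we let the colors $1,\dots,D$ name the coordinates of the block.

*Choosing a task.* Let $\sigma$ be a slot of $B=(k,e)$, with chain $B_1,\dots,B_\ell$. In layer 1, it reads $B$ in its own shift by Lemma 3, starting from weight one. Call the resulting weight $w_{\ell-1}$.

From the tile it chooses a *task* $z(\sigma)\in Z$, which is a guess for the tokens after $e$. Suppose that $k\ge2$ and the tile has color $a\in\{1,\dots,D\}$. Suppose also that the $a$-th side of the tile contains a number near a shift $z$ of the query system, with $e+|z|\le n$. Then $z(\sigma)=z$. This string is unique because the side has length $\delta'$. In every other case the task is the empty string.

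Let $z_{\ell-1}$ be the rounded tile followed by $z(\sigma)$.

*Reading backwards.* For $j=\ell-1,\dots,1$, in layer $\ell-j+1$, the slot reads $B_j$ in the query system using the weighted shift $(w_j,z_j)$. Call the resulting weight $w_{j-1}$, and let $z_{j-1}$ be the rounded tile followed by $z_j$.

*Answering.* The answer of $\sigma$ is the vector
$$\Lambda(\sigma)=w_0\,\big(1,f(z_0)\big)+\sum_{j=1}^{\ell-1}w_j\sum_{\substack{\sigma'\text{ slot of }B_j\\ z(\sigma')=z_j}}\Lambda(\sigma').\tag{8}$$
Each token publishes its finished answers in two tables, one per component, indexed by pairs (block, task). Answers with the same index are added.

We check by induction on $\ell$ that $\Lambda(\sigma)$ is finished after layer $\ell$. The answers of $B_j$ are finished after layer $j$, and $(w_j,z_j)$ is known after layer $\ell-j$. So the $j$-th term of (8) can be fetched by two lookups in layer $\max(j,\ell-j)+1\le\ell$. At most two values of $j$ use the same layer.

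The published tables are continuous in $x$. Indeed, $\Lambda(\sigma)$ is continuous by induction. It vanishes where $w_{\ell-1}=0$, and elsewhere $z(\sigma)$ is locally constant.

*Correctness.* Say that a string *matches* $(e,z)$ if it consists of a string within $2\delta$ of $(x_1,\dots,x_e)$ followed by $z$. We prove two claims by induction on $\ell$.

**(a)** $\Lambda(\sigma)$ is a nonnegative combination of vectors $(1,f(y))$ with $y$ matching $(e,z(\sigma))$.

If $w_0>0$, then $z_0$ matches $(e,z(\sigma))$ by Lemma 3. If $w_j>0$, then $z_j$ consists of roundings of the true blocks $B_{j+1},\dots,B_\ell$ followed by $z(\sigma)$. Writing $e_j$ for the end of $B_j$, every string that matches $(e_j,z_j)$ therefore matches $(e,z(\sigma))$. The claim follows from (8) and induction.

**(b)** If $w_{\ell-1}>0$, then the first component of $\Lambda(\sigma)$ is positive.

This is immediate if $w_0>0$. Otherwise $w_j>0=w_{j-1}$ for some $j$. By Lemma 3, some coordinate of $B_j$, say the $a$-th, is near $z_j$ in the query system. By Lemma 4, some slot $\sigma'$ of $B_j$ reads a tile of color $a$ with weight one. The $a$-th side of that tile contains this coordinate. Moreover, $B_j$ has scale at least $2$, and $e_j+|z_j|=e+|z(\sigma)|\le n$. Hence $z(\sigma')=z_j$. By induction $\Lambda(\sigma')$ has positive first component, and it enters (8) with weight $w_j>0$.

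Finally, token $t$ runs all slots of the block $(1,t)$, and their tasks are empty. Let $(\Lambda_0,\Lambda_1)$ be the sum of their answers. By Lemma 4 and (b), $\Lambda_0>0$. By (a), $\Lambda_1/\Lambda_0$ is an average of numbers within $\epsilon$ of $f(x_1,\dots,x_t)$. The token outputs this ratio.

In each layer a slot uses at most two lookups for reading and four for fetching. Slots with the same scale and index in different tokens share these lookups, so $p\le24Tdr$. Each slot stores at most $T$ weighted labels and one running sum, which gives the memory bound. ∎

### 3.3 Implementation with Softmax Heads

The tables above grow as $\epsilon\to0$, but they have simple shapes. A table on $\{0,\dots,L-1\}$ is *$M$-sparse* if it has at most $M$ nonzero entries. It is a *window* if, for some $\lambda>0$ and $g_1\le g_2$, it vanishes outside $[g_1,g_2]$, equals $\lambda$ strictly inside, and lies in $[0,\lambda]$ at the endpoints.

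**Lemma 5.** (Softmax lookup) *Two scalar-valued softmax heads, with continuous token-wise maps before and after them, approximate a lookup uniformly to any accuracy. Query dimension $2M+3$ suffices if all tables are $M$-sparse, and query dimension $5$ suffices if all are windows.*

*Proof.* Fix $\eta>0$, and let $\mathcal C$ be the compact set of tables that occur. We first approximate each $c\in\mathcal C$ by $e^v$, with $v$ in a small space $\mathcal V$ of functions of $g$.

In the sparse case, let $\mathcal V$ be the polynomials of degree at most $2M$. Interpolate $\log c$ on the support of $c$, and subtract $\beta\prod_{g'\in\operatorname{supp}c}(g-g')^2$. The resulting $v$ satisfies $e^v\to c$ as $\beta\to\infty$.

In the window case, let $\mathcal V$ be spanned by $1$, $e^{\beta g}$ and $e^{-\beta g}$, and take
$$v(g)=\log\lambda-b_1e^{\beta(g_1-g)}-b_2e^{\beta(g-g_2)},\qquad b_1,b_2>0.$$
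As $\beta\to\infty$, $e^v$ tends to $\lambda$ strictly inside the window and to $0$ outside it. At $g_i$ it tends to $\lambda e^{-b_i}$, or to $\lambda e^{-b_1-b_2}$ if $g_1=g_2$. Suitable $b_1,b_2$ thus give error below $\eta/2$ for all large $\beta$.

In either case, cover $\mathcal C$ by finitely many open sup-norm balls of radius $\eta/2$ centered in $\mathcal C$. Fix one $\beta$ that gives error below $\eta/2$ at every center, and combine the corresponding functions by a partition of unity. Since the exponential is monotone, this gives a continuous map $c\mapsto v_c\in\mathcal V$ with $\|e^{v_c}-c\|_\infty<\eta$.

For a reader $t$ with label $(w,z)$ and interval $J_t=[j_1,j_2]$, use the score
$$\mathrm{score}(t,j)=\min(1,w/\eta)\,v_{c^j}(z)-e^{\beta'(j_1-1/2-j)}-e^{\beta'(j-j_2-1/2)}.$$
This is the inner product of a continuous query and a continuous key of dimension $\dim\mathcal V+2$. As $\beta'\to\infty$, the total contribution of the last two terms tends to $0$ on $J_t$ and to $-\infty$ off $J_t$. So for large $\beta'$ and $w\ge\eta$, the sum $\sum_{j\le t}e^{\mathrm{score}(t,j)}$ is within $2n\eta$ of $\sum_{j\in J_t}c^j_z$.

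It remains to undo the normalization. In the first head, even positions keep their keys and have value $1$, while odd positions have key $0$ and value $0$. The head outputs $E/(E+\lceil t/2\rceil)$, where $E$ is the even part of the sum, and this determines $E$. For $t\ge2$, a second head with the parities exchanged gives the odd part. Token 1 evaluates (6) by itself.

Let $C$ bound all the sums $\sum_j c_z^j$. Clip the recovered sum to $[0,C]$ and multiply it by $w$. The error in (6) is at most $2n\eta$ if $w\ge\eta$, and at most $C\eta$ otherwise. ∎

**Theorem 3.** (Optimal width) *Let $m^*$ be the least width at which causal transformers of depth $T$ are universal. Then*
$$\frac{d}{2T+2}\Big(\frac{n^{1/T}}{24}-1\Big)<m^*\le56\,Td^2\lceil n^{1/T}\rceil.$$
*The upper bound is attained with model dimension $O(T^2d^3\lceil n^{1/T}\rceil^2)$, independently of the target and the accuracy.*

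*Proof.* By Lemma 2, Theorem 1 applies with $W=2(T+1)m$. Universality therefore forces $n<3(8\lceil W/d\rceil)^T$, which gives the lower bound.

For the upper bound, take the network of Theorem 2. Its answer tables are $4Tdr$-sparse, and the table $P^j$ in (7) is $d$-sparse.

Split $S^j$ into $2d$ continuous tables according to the coordinate $c$ and the parity of $\nu_{j,c,g}$. As $g$ runs from $0$ to $L-1$, the index $\nu_{j,c,g}$ takes at most two consecutive values, each on an interval of shifts. Strictly inside such an interval we have $\theta_{j,c,g}\ge8$. So each of the $2d$ tables is a window.

Each slot now uses at most $2d+5$ lookups per layer. By Lemma 5 and (F2), these can be replaced by
$$2(2d+5)\cdot4Tdr\le56Td^2r$$
scalar heads, each of query dimension $O(Tdr)$. The state stores $x_t$, $t$, the memory of Theorem 2, and all queries, keys and values. This gives the stated model dimension. ∎

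For example, fix $d$ and allow width $n^\gamma$, where $\gamma>0$ and $1/\gamma$ is not an integer. Then for large $n$ the least universal depth is exactly $\lceil1/\gamma\rceil$. When all dimensions are bounded together, we obtain the following.

**Corollary 1.** (Optimal depth) *Universal causal transformers of model dimension $N$ have depth*
$$T>\frac{\log(n/3)}{\log(8\lceil3N/d\rceil)}.$$
*For fixed $d$, large $n$ and $\log^3n\le N\le n$, the least universal depth is $\Theta(\log n/\log N)$.*

*Proof.* The lower bound is Theorem 1 with $W=3N$. For the upper bound, take $r_0=\lfloor cN^{1/6}\rfloor$ and $T=\lceil\log n/\log r_0\rceil$. Then $\lceil n^{1/T}\rceil\le r_0$ and $T=O(\log n)=O(N^{1/3})$. If the constant $c=c(d)$ is small enough, the model dimension in Theorem 3 is at most $N$. ∎

**Comparison with unmasked attention.** Without the mask, two layers of model dimension $O(d^2)$ approximate any continuous $f:\Omega^n\to\mathbb R$ at position $n$. Take a system with $nd+1$ shifts, and give each token at most $d+1$ of them. Each coordinate is near at most one shift, so $x$ is clear of some shift. Lemmas 3 and 5 remain valid with sums over all positions. In layer 1, each token reads the whole input in each of its shifts and adds up the vectors $w'(1,f(y))$, where $y$ is the rounded tile. Layer 2 averages these sums over all tokens and divides the second component by the first. At this same model dimension, Theorem 1 gives a target that needs $\Omega(\log n)$ causal layers for fixed $d$.

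**Other attention rules.** Theorem 1 uses only continuity, causality and the sum in (2). It therefore also covers rotary and relative position encodings, linear and sigmoid attention, and any continuous token-wise normalization. For general pairwise messages, Theorems 1 and 2 match in $d$ as well: at fixed depth and large $n$, the least universal value of $s+p$ is $\Theta(d\,n^{1/T})$.

## 4 Conclusion

We have determined, up to factors depending on $T$ and $d$, the width that $T$ causal attention layers need for uniform universality. Each additional layer lowers the exponent from $1/T$ to $1/(T+1)$. No continuous attention rule of the form (2) improves this exponent, even with unlimited precision.

Some gaps remain. For softmax heads, our bounds on the width differ by a factor of order $dT^2$. If queries, values and states must share one dimension, we place its optimal value at fixed $d$ and $T$ only between orders $n^{1/T}$ and $n^{2/T}$. The construction uses feed-forward maps and weights that grow rapidly with the accuracy, so it says nothing about training. Finally, the lower bound concerns worst-case error on real inputs in one forward pass. It does not apply to finite vocabularies or to average error, and so it is not formally comparable with the finite-precision bound of Chen et al. (2024).
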